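\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\true}{\mathit{tt}}
\newcommand{\false}{\mathit{ff}}
\newcommand{\ap}{\mathcal{P}}
\newcommand{\smp}{\mathcal{S}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\X}{\mathop{\mathsf{X}}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\fuse}{\mathbin{:}}
\newcommand{\amp}{\mathbin{\&}}
\newcommand{\within}{\mathbin{\mathsf{within}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\Long}{\mathrm{Long}}
\newcommand{\Short}{\mathrm{Short}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}

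\title{Learning Minimal Models in the Property Specification Language:\\
A Polynomial Encoding and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a smallest formula of the Property Specification Language (PSL) from positive and negative ultimately periodic words.
The known exact algorithm, due to Roy, Fisman and Neider, unrolls the loop of every example exponentially often, so its SAT queries have exponential size.
We remove the unrolling without restricting the logic.
Our algorithm finds a minimal formula with logarithmically many SAT queries, each of polynomial size.

We then determine how far this result extends.
The IEEE standard has four further binary operators on regular expressions.
One of them, fusion, can be added at no cost, and the learning problem is NP-complete with or without it.
With any of the other three, we can still learn a minimal formula in polynomial space, but the problem becomes PSPACE-complete under randomized Turing reductions.
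The hardness needs only one proposition and holds even for approximation within a factor almost linear in the size of the sample.
\end{abstract}

\section{Introduction}

A short temporal formula that separates the good runs of a system from the bad ones is an explanation that an engineer can read and check.
For Linear Temporal Logic (LTL), a smallest such formula can be found with a SAT solver, and the queries to the solver have polynomial size~\cite{NG18,CM19}.

The Property Specification Language (PSL)~\cite{EF06} adds regular expressions to LTL, which makes it more expressive and more succinct.
Roy, Fisman and Neider~\cite{RFN20} carried the SAT-based method over to a core fragment of PSL.
Their main theorem says that their algorithm terminates with a minimal consistent formula.
It leaves three issues open.
\begin{enumerate}
\item To search for a formula of size $n$, the algorithm unrolls each example $uv^\omega$ to $uv^b$ with $b=2^n+1$. The query then has $\Omega(4^n|v|^2)$ variables and size $\Omega(8^n|v|^3)$. The authors propose, as future work, to lower $b$ by restricting the regular expressions.
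\item Because of this blow-up, the theorem does not place the learning problem in NP.
\item The fragment omits four binary regular operators of the standard: fusion, length-matching conjunction, non-length-matching conjunction, and $\mathsf{within}$.
\end{enumerate}

\textbf{Our first contribution is an algorithm that learns minimal PSL formulas with SAT queries of polynomial size} (Theorem~\ref{thm:main}).
It covers the whole fragment of~\cite{RFN20}, and fusion as well.
For a fixed set of propositions, an example of length $\ell$ contributes $O(n^2\ell^2+n\ell^3)$ clauses, or $O(n^2\ell^2+n\ell^{2.38})$ with fast matrix multiplication.
The idea is to record where in $uv$ a match begins and ends, and to forget how often it goes around the loop.

\textbf{Our second contribution is a classification of the learning problem for every set of the four additional operators} (Theorem~\ref{thm:conj} and Corollary~\ref{cor:dichotomy}).
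With all four, a minimal formula can be learned in polynomial space.
Each operator other than fusion makes the problem PSPACE-hard under randomized reductions, even to approximate.
Unless the polynomial hierarchy equals PSPACE, our algorithm therefore covers exactly those sets of operators for which a polynomial-time SAT-based learner exists.

Our results are theoretical, and we report no experiments.
The longer proofs are given in the appendix.

\paragraph*{Related Work}
Three lines of work bear on this paper.

The first concerns exact learning algorithms; see~\cite{NR25} for a survey.
The closest work is~\cite{RFN20}.
We keep its problem, its size measure and its variables for syntax DAGs, which go back to~\cite{NG18}.
Corazza et al.~\cite{CKZN26} recently gave a generic translation of membership algorithms into SAT encodings and into complexity bounds for learning.
That translation takes a membership algorithm as input and squares its running time.
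Lemmas~\ref{lem:fold} and~\ref{lem:unroll} provide such algorithms for PSL with shared subexpressions, and we encode the first one directly.
We know of no earlier polynomial encoding for the problem of~\cite{RFN20}.

The second concerns the complexity of learning.
NP-completeness is known for LTL, for many of its fragments, and for CTL and ATL~\cite{FL21,MFL23,BNR24}.
Our NP-hardness proof is the hitting set reduction of~\cite{MFL23,BNR24}.
Allender et al.~\cite{ABKMR06} proved that a minimization problem, space-bounded Kolmogorov complexity, is PSPACE-complete under randomized reductions.
Our lower bound follows this pattern.
It combines a new expressiveness result for PSL with known tools from learning theory and derandomization~\cite{Yao82,Sch90,IW01,TV07,FK09,Vad17}.

The third concerns the evaluation of expressions.
Interpreting a regular expression as a relation on states is the classical treatment of dynamic logic~\cite{FL79}, and ultimately periodic paths are studied in~\cite{MS03}.
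Lemma~\ref{lem:fold} adapts these ideas.
PSPACE-completeness is known for circuits over sets of numbers with union, intersection and addition~\cite{MW07}, and for matching expressions with intersection against compressed finite words~\cite{Loh10}.
In those problems the length of the match is given, whereas we have to bound it.
To simulate intersection by the other conjunctive operators, we replace equality tests by sign tests on separate blocks of digits.
A related device is used for branching vector addition systems~\cite{FLLMS17}.

\section{Preliminaries}

\paragraph*{Alphabets and Words}
Let $\ap$ be a finite nonempty set of propositions. Words are over the alphabet $2^\ap$, and positions start at $0$.
For an infinite word $\alpha$, we write $\alpha[i]$ for its letter at position $i$, $\alpha[i,j)$ for the infix $\alpha[i]\cdots\alpha[j-1]$, and $\alpha[i,\infty)$ for the suffix from $i$.
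A \emph{lasso} is a word $uv^\omega$ with $v\neq\varepsilon$, given by the pair $(u,v)$. Its \emph{length} is $|uv|$.

\paragraph*{Propositional Logic and Circuits}
Boolean circuits have fan-in at most two.
The Tseitin transformation turns a circuit into a CNF formula of linear size whose models, restricted to the inputs, are the accepted inputs.

Matrices and vectors are Boolean, and $A^\ast$ is the reflexive transitive closure of $A$.
We fix a constant $\gamma\in(2,3]$ such that products and closures of $\ell\times\ell$ matrices have circuits of size $O(\ell^\gamma)$ that can be built in polynomial time.
The schoolbook product and Warshall's algorithm give $\gamma=3$.
By~\cite{FM71}, any $\gamma$ above the exponent of matrix multiplication works, for instance $\gamma=2.38$~\cite{CW90}.

\paragraph*{Regular Expressions}
Atomic expressions $\xi$ and regular expressions $\rho$ are given by
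\[
\xi ::= p\in\ap \mid \lnot\xi \mid \xi\lor\xi,
\qquad
\rho ::= \varepsilon \mid \xi \mid \rho+\rho \mid \rho\circ\rho \mid \rho^\ast .
\]
We write $w\vdash\rho$ if the finite word $w$ matches $\rho$.
An atomic expression is matched by the one-letter words that satisfy it, and $+$, $\circ$, ${}^\ast$ denote union, concatenation and Kleene star.
We use $\true$, $\false$ and $\land$ as abbreviations.
The four further binary operators of the standard are the following~\cite{EF06}.
\begin{itemize}
\item \emph{Fusion}: $w\vdash\rho_1\fuse\rho_2$ if $w=w_1aw_2$ for a letter $a$ with $w_1a\vdash\rho_1$ and $aw_2\vdash\rho_2$.
\item \emph{Length-matching conjunction} (\texttt{\&\&} in the standard): $w\vdash\rho_1\cap\rho_2$ if $w\vdash\rho_1$ and $w\vdash\rho_2$.
\item \emph{Non-length-matching conjunction}: $\rho_1\amp\rho_2$ is equivalent to $(\rho_1\cap(\rho_2\circ\true^\ast))+((\rho_1\circ\true^\ast)\cap\rho_2)$.
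\item \emph{Within}: $\rho_1\within\rho_2$ is equivalent to $(\true^\ast\circ\rho_1\circ\true^\ast)\cap\rho_2$.
\end{itemize}
We call the last three operators \emph{conjunctive}.

\paragraph*{Property Specification Language}
Let $\mathcal O$ be a set of these four operators.
The formulas of $\mathrm{PSL}(\mathcal O)$ are
\[
\varphi ::= p\in\ap \mid \lnot\varphi \mid \varphi\lor\varphi \mid \X\varphi \mid \varphi\U\varphi \mid \rho\mapsto\varphi,
\]
where $\rho$ may use the operators in $\mathcal O$.
The logic of~\cite{RFN20} is $\mathrm{PSL}(\emptyset)$.
The LTL operators have their usual meaning, and $\alpha\models\rho\mapsto\varphi$ if $\alpha[j,\infty)\models\varphi$ for every $j\geq0$ with $\alpha[0,j+1)\vdash\rho$.

As in~\cite{RFN20}, the \emph{size} of a formula or expression counts its distinct subformulas and subexpressions, that is, the nodes of its syntax DAG.
Formulas are always represented by such DAGs.
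We write $\rho^k$ for the $k$-fold concatenation of $\rho$, built by repeated squaring with $O(\log(k+2))$ additional nodes; $\rho^0$ is $\varepsilon$.

\section{The Learning Problem}

A \emph{sample} $\smp=(P,N)$ consists of two finite sets of lassos, not both empty, that have no infinite word in common.
We write $m$ for the number of its lassos and $\ell$ for their maximal length.
A formula is \emph{consistent} with $\smp$ if it holds on all of $P$ and on none of $N$.
For fixed $\mathcal O$, let $\opt(\smp)$ be the least size of a consistent $\mathrm{PSL}(\mathcal O)$ formula.
The task is to \emph{compute a consistent formula of size $\opt(\smp)$}.
The \emph{decision version} asks, given $\smp$ and $n$ in binary, whether $\opt(\smp)\leq n$.

The optimum is always polynomial in the size of the sample.

\begin{proposition}\label{prop:size}
For every $\mathcal O$ and every sample, $\opt(\smp)=O(m\log(2\ell))$. A consistent formula within this bound can be built in polynomial time.
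\end{proposition}

\begin{proof}
If $P$ or $N$ is empty, take $\false$ or $\true$.
Otherwise pick $\alpha\in P$ and $\beta\in N$.
From position $\ell$ on, they have a common period of at most $\ell^2$.
Hence they disagree on some proposition $p$ at some position $i<\ell+\ell^2$.
The formula $\theta=\true^{i+1}\mapsto p$ has size $O(\log(2\ell))$ and splits the sample into two nonempty parts.
Recursively find $\varphi_1$ for the part that satisfies $\theta$ and $\varphi_0$ for the other part, and return $(\theta\land\varphi_1)\lor(\lnot\theta\land\varphi_0)$.
There are fewer than $m$ splits.
\end{proof}

A better analysis of unrolling cannot give a polynomial encoding.
The formula $p^{2^k}\mapsto\lnot p$ has size $k+3$ and fails on $\{p\}^\omega$, but the only match goes around the loop $2^k$ times.
Any unrolling bound that is valid for all formulas of size $n$ is thus at least $2^{n-3}$.

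\section{The Learning Algorithm}\label{sec:algorithm}

In this section, $\mathcal O$ contains no conjunctive operator.
For $n\geq1$ we construct a CNF formula $\Phi_n^\smp$ with three properties:
\begin{enumerate}
\item if $\opt(\smp)\leq n$, then $\Phi_n^\smp$ is satisfiable;
\item every model $V$ of $\Phi_n^\smp$ describes a consistent formula $\varphi_V$ of size at most $n$;
\item $\Phi_n^\smp$ has size $O\bigl(m(n^2\ell^2+n\ell^\gamma+n\ell|\ap|)\bigr)$ and can be built in time polynomial in this bound.
\end{enumerate}
By the first two properties, satisfiability is monotone in $n$.
Algorithm~\ref{alg:learn} finds the least satisfiable index by doubling and bisection.

\begin{algorithm}[t]
\small
\DontPrintSemicolon
\KwIn{A sample $\smp$}
$\mathit{lo}\gets0$; $\mathit{hi}\gets1$\;
\lWhile{$\Phi^\smp_{\mathit{hi}}$ is unsatisfiable}{$\mathit{lo}\gets\mathit{hi}$; $\mathit{hi}\gets2\cdot\mathit{hi}$}
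$V\gets$ the model found for $\Phi^\smp_{\mathit{hi}}$\;
\While{$\mathit{hi}-\mathit{lo}>1$}{
  $n\gets\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$\;
  \eIf{$\Phi^\smp_n$ has a model $V'$}{$\mathit{hi}\gets n$; $V\gets V'$\;}{$\mathit{lo}\gets n$\;}
}
\Return $\varphi_V$\;
\caption{Learning PSL formulas without unrolling}\label{alg:learn}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\mathcal O$ contain no conjunctive operator, let $\smp$ be a sample, and let $n=\opt(\smp)$.
Algorithm~\ref{alg:learn} outputs a minimal $\mathrm{PSL}(\mathcal O)$ formula consistent with $\smp$.
It makes at most $2\lceil\log_2 n\rceil+1$ SAT queries, each of size
\[
O\bigl(m\,(n^2\ell^2+n\ell^\gamma+n\ell|\ap|)\bigr).
\]
Apart from the time spent in the solver, it runs in time polynomial in the size of the input.
\end{theorem}

\begin{corollary}\label{cor:np}
If $\mathcal O$ contains no conjunctive operator, the decision version (with $\ap$ part of the input) is NP-complete.
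\end{corollary}

Both statements are proved in Appendix~\ref{app:correct}.
The formula $\Phi_n^\smp$ is the Tseitin transformation of a circuit with two parts.
One checks that the input describes a formula, and the other evaluates this formula on the sample.

\paragraph*{Structural Constraints}
The input describes a list of nodes $1,\dots,n$.
The variable $x_{k,\lambda}$ says that node $k$ has label $\lambda$, which is a proposition, $\varepsilon$, or an operator.
For $h<k$, the variables $l_{k,h}$ and $r_{k,h}$ say that $h$ is the left and the right child of $k$, respectively.
Unary operators ignore the right child, and leaves ignore both children.
The circuit checks that every node has exactly one label, that node $1$ is labeled with a proposition or $\varepsilon$, and that every other node has exactly one left and one right child.

It also computes two type bits per node.
\begin{itemize}
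\item A node is a \emph{formula} if its label is in $\ap\cup\{\lnot,\lor,\X,\U,\mapsto\}$.
\item A node is an \emph{expression} if its label is a proposition, $\varepsilon$ or a regular operator, or if its label is $\lnot$ or $\lor$ and all its operands are expressions.
\end{itemize}
The operands of regular operators and the left operand of $\mapsto$ must be expressions.
All other operands, and node $n$, must be formulas.
When these checks succeed, the nodes of both types are exactly the atomic expressions, and node $n$ is the root of a well-formed formula $\varphi_V$.
We do not require nodes to be distinct or reachable from node $n$.

\paragraph*{Constraints for Consistency}
Fix a lasso $\alpha=uv^\omega$ and let $I=\{0,\dots,|uv|-1\}$.
As in~\cite{RFN20}, define $M\colon\Nat\to I$ by $M(j)=j$ for $j<|u|$ and $M(j)=|u|+((j-|u|)\bmod|v|)$ otherwise.

\begin{observation}\label{obs:fold}
For all $i,d\in\Nat$, we have $\alpha[i,\infty)=\alpha[M(i),\infty)$ and $M(i+d)=M(M(i)+d)$.
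\end{observation}

We summarize a formula $\varphi$ by the vector $y_\varphi$ with $y_\varphi[a]=1$ if and only if $\alpha[a,\infty)\models\varphi$, for $a\in I$.
We summarize an expression $\rho$ by a bit $e_\rho$, which says whether the empty word matches $\rho$, and by the $I\times I$ matrix
\[
Z_\rho[a,c]=1 \iff \text{there is } j\geq a \text{ with } \alpha[a,j+1)\vdash\rho \text{ and } M(j)=c .
\]
The column $c$ refers to the last letter of the match, which is where $\mapsto$ evaluates its right operand.
The position after the match would not determine this letter, since both $|u|-1$ and $|uv|-1$ can precede $|u|$.
Let $R$ be the successor matrix, with $R[a,c]=1$ if and only if $c=M(a+1)$.

\begin{lemma}\label{lem:fold}
Let the subscripts $1$ and $2$ refer to the first and second operand. The summaries satisfy the following rules.
\[
\begin{array}{lll@{\qquad\qquad}ll}
\toprule
\rho & e_\rho & Z_\rho & \varphi & y_\varphi\\
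\midrule
\varepsilon & 1 & 0 & p & (p\in\alpha[a])_{a\in I}\\
\xi & 0 & \diag(y_\xi) & \lnot\varphi_1 & \lnot y_1\\
\rho_1+\rho_2 & e_1\lor e_2 & Z_1\lor Z_2 & \varphi_1\lor\varphi_2 & y_1\lor y_2\\
\rho_1\circ\rho_2 & e_1\land e_2 & Z_1RZ_2\lor e_1Z_2\lor e_2Z_1 & \X\varphi_1 & Ry_1\\
\rho_1\fuse\rho_2 & 0 & Z_1Z_2 & \varphi_1\U\varphi_2 & (\diag(y_1)R)^\ast y_2\\
\rho_1^\ast & 1 & (Z_1R)^\ast Z_1 & \rho_1\mapsto\varphi_2 & \lnot(Z_1\lnot y_2)\\
\bottomrule
\end{array}
\]
\end{lemma}

For each lasso and each node $k$, the circuit has wires $(y^k,e^k,Z^k)$.
It first selects the summary of the left child, for instance its matrix $\bigvee_{h<k}(l_{k,h}\land Z^h)$, and likewise that of the right child.
It then applies each rule of Lemma~\ref{lem:fold} once to the selected summaries, and uses the variables $x_{k,\lambda}$ to choose among the results.
For labels in $\ap\cup\{\lnot,\lor\}$, it sets $e^k=0$ and $Z^k=\diag(y^k)$.
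Any component that a rule leaves undefined is $0$.
Since selection comes before evaluation, each node needs only a constant number of matrix operations.

Finally, the circuit checks that $y^n[0]=1$ for the lassos in $P$ and that $y^n[0]=0$ for those in $N$.

\section{Conjunctive Operators}\label{sec:conj}

Lemma~\ref{lem:fold} cannot be extended by a rule for $\cap$.
On $\{p\}^\omega$, the expressions $p$ and $p\circ p$ have the same summary, yet $p\cap p$ has a match and $p\cap(p\circ p)$ has none.
The next theorem shows that the obstacle lies in the learning problem itself.

\begin{theorem}\label{thm:conj}
Let $\mathcal O$ contain a conjunctive operator.
\begin{enumerate}
\item A minimal $\mathrm{PSL}(\mathcal O)$ formula consistent with a given sample can be computed in polynomial space.
\item Let $c\geq1$ and $0<\delta\leq1$. Let $\est$ be any integer-valued function such that
\[
\opt(\smp)\leq\est(\smp)\leq\opt(\smp)^c\,(m\ell)^{1-\delta}
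\]
for all samples over one proposition. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\est}$.
\end{enumerate}
In particular, the decision version is PSPACE-complete under bounded-error randomized polynomial-time Turing reductions.
\end{theorem}

The exponent $1-\delta$ is essentially optimal, because Proposition~\ref{prop:size} achieves the factor $O(m\ell)$ in polynomial time.

\begin{corollary}\label{cor:dichotomy}
Assume $\mathrm{PH}\neq\mathrm{PSPACE}$.
Then minimal $\mathrm{PSL}(\mathcal O)$ formulas can be learned in polynomial time with a SAT oracle if and only if $\mathcal O$ contains no conjunctive operator.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:main}.
For the other, such a learner computes $\opt$.
With a conjunctive operator, Theorem~\ref{thm:conj} then gives $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm{PH}$.
\end{proof}

The upper bound rests on a new bound for unrolling.
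Pumping in an automaton for $\rho$ is too weak for this purpose: with sharing and $\cap$, the product construction gives doubly exponentially many states.
We instead find one period, with polynomially many bits, that serves all subexpressions at once.

\begin{lemma}\label{lem:unroll}
Let $\rho$ be an expression of size $n$ that may use all four additional operators, and let $\alpha$ be a lasso of length $\ell$.
Every entry $Z_\rho[a,c]=1$ is witnessed by a match of length $2^{O(n^3\ell\log(2\ell))}$.
\end{lemma}

The lower bound rests on the fact that each conjunctive operator lets a small formula evaluate quantified Boolean formulas.
Let $\ap=\{p\}$, and write $0$ and $1$ for the letters $\emptyset$ and $\{p\}$.
For $x\in\{0,1\}^q$, put
\[
v_x=0\,0\,1\,x_1\,1\,x_2\,1\cdots x_q\,1
\qquad\text{and}\qquad
\alpha_x=v_x^\omega .
\]

\begin{lemma}\label{lem:qbf}
Let $\mathcal O$ contain a conjunctive operator, and let $\Psi(x)$ be a prenex quantified Boolean formula with free variables $x_1,\dots,x_q$.
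There is a $\mathrm{PSL}(\mathcal O)$ formula $\varphi$ of size polynomial in $q+|\Psi|$ such that, for all $x\in\{0,1\}^q$, we have $\alpha_x\models\varphi$ if and only if $\Psi(x)$ is true.
\end{lemma}

This lemma shows that evaluation is hard.
That alone does not make learning hard, since a learner need not evaluate any particular formula.
Appendix~\ref{app:hard} closes the gap by turning an estimate of $\opt$ into a predictor for a PSPACE-complete function.

\section{Conclusion}

Minimal formulas of core PSL, with or without fusion, can be learned with SAT queries of polynomial size and with no unrolling.
Each conjunctive operator raises the complexity of the problem from NP to PSPACE.

We do not know whether the hardness in Theorem~\ref{thm:conj} also holds under deterministic reductions.
It also remains to treat other features of the standard, such as clocks and aborts, and to compare the new encoding with that of~\cite{RFN20} on benchmarks.

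\appendix

\section{Proofs Regarding Folding and Unrolling}\label{app:fold}

In this section, $\alpha=uv^\omega$ is a lasso of length $\ell$.

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
By Observation~\ref{obs:fold}, for every $i\in\Nat$ and $c\in I$,
\begin{equation}\label{eq:lift}
Z_\rho[M(i),c]=1 \iff \text{there is } j\geq i \text{ with } \alpha[i,j+1)\vdash\rho \text{ and } M(j)=c .
\end{equation}
The rules for the bits $e$, and those for $\varepsilon$, $\xi$, $+$, $p$, $\lnot$, $\lor$ and $\X$, are immediate.

\emph{Concatenation.}
We have $(Z_1RZ_2)[a,c]=1$ if and only if there is $h\geq a$ with $\alpha[a,h+1)\vdash\rho_1$ and $Z_2[M(M(h)+1),c]=1$.
Since $M(M(h)+1)=M(h+1)$, by~\eqref{eq:lift} the second condition says that $\alpha[h+1,j+1)\vdash\rho_2$ for some $j>h$ with $M(j)=c$.
So $Z_1RZ_2$ accounts for the matches in which both factors are nonempty.
The terms $e_1Z_2$ and $e_2Z_1$ account for those in which one factor is empty.

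\emph{Fusion.}
The same argument applies, with the second factor starting at $h$ instead of $h+1$. Both factors are nonempty by definition.

\emph{Star.}
By induction on $d$, the argument for concatenation shows that $(Z_1R)^dZ_1$ accounts for the concatenations of $d+1$ nonempty matches of $\rho_1$.
As $d$ ranges over $\Nat$, these are exactly the nonempty matches of $\rho_1^\ast$.

\emph{Until.}
We have $(\diag(y_1)R)^d[a,c]=1$ if and only if $c=M(a+d)$ and $\varphi_1$ holds at the positions $a,\dots,a+d-1$.
Moreover, $y_2[M(a+d)]=1$ if and only if $\varphi_2$ holds at $a+d$.

\emph{Triggers.}
The formula fails at $a$ if and only if there is $j\geq a$ with $\alpha[a,j+1)\vdash\rho_1$ and $y_2[M(j)]=0$.
This says that $(Z_1\lnot y_2)[a]=1$.
The argument does not depend on the operators used in $\rho_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unroll}]
Replacing $\&$ and $\mathsf{within}$ by their definitions multiplies the size by at most a constant, so we assume that they do not occur.
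List the subexpressions as $\rho_1,\dots,\rho_n=\rho$, with operands first.
Call $(i,j)$ a \emph{match} of $\rho_k$, of length $j-i$, if $\alpha[i,j)\vdash\rho_k$.

A match of a concatenation, a fusion or a star decomposes into \emph{pieces} that match the operands.
There are two pieces for $\circ$, two pieces sharing a letter for fusion, and any number of nonempty pieces for a star.
In the last case, we call the endpoints of the pieces \emph{cut points}.
Shifting a piece by a multiple of $|v|$ does not change its word, provided that it starts at a position $\geq|u|$ both before and after the shift.

Let $t_k=(2\ell)^{k+1}$ for $0\leq k\leq n$.
For each star $\rho_k$ and each $a\in I$, let $\pi_{k,a}$ be the least $d\in\{1,\dots,t_n\}$ such that $(a,a+d)$ is a match of $\rho_k$ and $M(a+d)=a$.
If there is no such $d$, let $\pi_{k,a}=1$.
Define
\[
\Pi=|v|\prod_{k,a}\pi_{k,a}\;\leq\;\ell\, t_n^{\,n\ell},
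\qquad
T_k=(\Pi+2)^k\,(t_n+\Pi).
\]

\emph{Claim A. If $(i,j)$ is a match of $\rho_k$ of length at least $t_k$, then $(i,j+\Pi)$ is a match of $\rho_k$.}

We use induction on $k$.
For $\varepsilon$ and atomic expressions there is no such match.
For $+$ and $\cap$, the claim follows directly from the claim for the operands, since all of them use the same $\Pi$.

In the other cases, suppose first that some piece has length at least $t_{k-1}$.
Extend it by $\Pi$ using the induction hypothesis, and shift all later pieces by $\Pi$.
These start at positions $\geq t_{k-1}-1\geq|u|$, so the shift is allowed.
For concatenation and fusion such a piece exists, because $t_k\geq2t_{k-1}$.

It remains to treat a star all of whose pieces are shorter than $t_{k-1}$.
There are then more than $\ell$ pieces.
Among the first $\ell+1$ cut points, there are two, $h<h'$, with $M(h)=M(h')$; call this value $a$.
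Then $h\geq|u|$ and $h'-h\leq\ell t_{k-1}\leq t_n$.
By Observation~\ref{obs:fold}, $d=h'-h$ is a candidate in the definition of $\pi_{k,a}$.
Hence $(a,a+\pi_{k,a})$ is a match of $\rho_k$ and $M(a+\pi_{k,a})=a$.
It follows that $\alpha[h,h+\Pi)$ consists of $\Pi/\pi_{k,a}$ copies of this match.
Insert them at $h$ and shift the later pieces by $\Pi$. This proves Claim~A.

\medskip
\emph{Claim B. If $(i,j)$ is a match of $\rho_k$ of length at least $T_k$, then $(i,j-\Pi)$ is a match of $\rho_k$.}

We again use induction on $k$, and again only concatenation, fusion and star need an argument.
If some piece has length at least $T_{k-1}$, shorten it by $\Pi$ and shift the later pieces back by $\Pi$.
The shortened piece still has length at least $t_n>|u|$, so the shift is allowed.
This covers concatenation and fusion, because $T_k\geq2T_{k-1}$.

Consider a star all of whose pieces are shorter than $T_{k-1}$.
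The first cut point at or after $i+t_n$ lies before $i+2T_{k-1}$.
The rest of the match is longer than $\Pi T_{k-1}$, so it has more than $\Pi$ pieces.
Hence there are cut points $h'>h\geq i+t_n$ with $h\equiv h'\pmod\Pi$.
Delete the pieces between them and shift the later pieces back by $h'-h$.
This gives a match $(i,j')$ of length at least $t_n$ with $j'\leq j-\Pi$ and $j'\equiv j\pmod\Pi$.
Applying Claim~A repeatedly, we obtain the match $(i,j-\Pi)$. This proves Claim~B.

\medskip
Now let $(a,j+1)$ be a shortest match witnessing $Z_\rho[a,c]=1$.
Suppose that its length is at least $T_n$.
By Claim~B, $(a,j+1-\Pi)$ is a match of length at least $t_n>|u|$.
Then $M(j-\Pi)=M(j)=c$, which contradicts minimality.
So the length is less than $T_n$.
Finally, $\log\Pi=O(n^2\ell\log(2\ell))$, and therefore $\log T_n=O(n^3\ell\log(2\ell))$.
\end{proof}

\section{Correctness of the Learning Algorithms}\label{app:correct}

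\begin{lemma}\label{lem:encoding}
The formula $\Phi_n^\smp$ has the three properties stated in Section~\ref{sec:algorithm}.
\end{lemma}

\begin{proof}
Consider an input that passes the structural checks, and fix a lasso.
We claim that $y^k$ is the summary of node $k$ whenever $k$ is a formula, and that $(e^k,Z^k)$ is its summary whenever $k$ is an expression.
This follows from Lemma~\ref{lem:fold} by induction on $k$.
Indeed, a rule reads $y$ only from operands that are required to be formulas, and $(e,Z)$ only from operands that are required to be expressions.
A node of both types is atomic, so $(0,\diag(y^k))$ is its summary as an expression.
The circuit therefore accepts exactly those node lists that pass the structural checks and describe a consistent formula.

Such a formula has at most $n$ distinct subformulas and subexpressions, which gives Property~2.
For Property~1, take a consistent formula of size $n'\leq n$.
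Put its syntax DAG on the last $n'$ nodes, with operands first.
Label the remaining nodes with a proposition, and choose ignored children arbitrarily.
This list passes all checks.

For Property~3, the structural part has $O(n^2+n|\ap|)$ gates, because ``exactly one'' has circuits of linear size.
For each lasso and each node, selecting the operands takes $O(n\ell^2)$ gates.
The vector with entries $\bigvee_{p\in\alpha[a]}x_{k,p}$ handles all propositions with $O(\ell|\ap|)$ gates.
The remaining rules and the final choice take $O(\ell^\gamma)$ gates.
Summing over $m$ lassos and $n$ nodes gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:encoding}, $\Phi_k^\smp$ is satisfiable if and only if $k\geq n$.
The first loop thus ends after $\lceil\log_2n\rceil+1$ queries, with $\mathit{lo}<n\leq\mathit{hi}<2n$.
The second loop preserves these inequalities and the fact that $V$ is a model of $\Phi^\smp_{\mathit{hi}}$.
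It ends with $\mathit{hi}=n$ after at most $\lceil\log_2n\rceil$ queries.
So $\varphi_V$ is consistent and minimal.
The bounds on size and time follow from Property~3 and Proposition~\ref{prop:size}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
If $n$ exceeds the bound of Proposition~\ref{prop:size}, the answer is yes.
Otherwise $\Phi_n^\smp$ is a polynomial-time reduction to SAT.

For hardness we follow~\cite{MFL23,BNR24}.
Given nonempty sets $H_1,\dots,H_r\subseteq\ap$ with $r\geq1$, let $P=\{H_1^\omega,\dots,H_r^\omega\}$ and $N=\{\emptyset^\omega\}$.
The disjunction of a hitting set with $k$ elements is consistent and has size $2k-1$.
Conversely, a consistent formula must mention a proposition from each $H_j$, or it could not distinguish $H_j^\omega$ from $\emptyset^\omega$.
A rooted DAG with out-degree at most two and at least $k$ leaves has at least $2k-1$ nodes.
Hence $\opt(\smp)=2k-1$, where $k$ is the least size of a hitting set.
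\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}, part 1]
Enumerate the well-typed node lists in order of length and return the first consistent one.
By Proposition~\ref{prop:size}, only lists of polynomial length are reached.
So it suffices to evaluate a formula of size $n$ on a lasso in polynomial space.
The rules for formulas in Lemma~\ref{lem:fold} reduce this to computing the matrices $Z_\rho$.
By Lemma~\ref{lem:unroll}, this in turn reduces to deciding $\alpha[i,j)\vdash\rho$ for $i\leq j\leq2^B$, where $B$ is a fixed polynomial in $n$ and $\ell$.

We decide this recursively, with positions written in binary, after expanding $\&$ and $\mathsf{within}$.
Atomic expressions are evaluated at $M(i)$.
For $+$ and $\cap$, we make two calls.
For concatenation and fusion, we try all split positions in turn.
For $\rho_1^\ast$, we ask whether $\alpha[i,j)$ is a concatenation of at most $2^d$ matches of $\rho_1$, starting with $d=B$.
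For $d>0$, we try all midpoints and make two calls with $d-1$, as in Savitch's theorem.
For $d=0$, we test whether $i=j$ or $\alpha[i,j)\vdash\rho_1$.
The recursion has depth $O(nB)$, and each call stores polynomially many bits.
\end{proof}

\section{Proofs Regarding Hardness}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:qbf}]
We pass through two circuits whose gates compute finite sets of integers.
Their leaves are singletons, written in binary, and \emph{tests}.
The test for a literal $x_i$ or $\lnot x_i$ has value $\{0\}$ if the literal is true and $\emptyset$ otherwise.
For sets, $A+B=\{a+b : a\in A,\ b\in B\}$ and $sA=\{sa : a\in A\}$.
We write $[K]=\{0,\dots,K-1\}$.
For every integer $s$, the set $s[2^k]=\sum_{h<k}(\{0\}\cup\{s2^h\})$ needs only $O(k+1)$ gates.

\medskip
\emph{Step 1: a circuit with $\cup$, $\cap$ and $+$} (compare~\cite{MW07}).
Write $\Psi=Q_0y_0\cdots Q_{k-1}y_{k-1}\,\theta$, with $\theta$ quantifier-free and in negation normal form.
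Identify an assignment to the $y_h$ with the number $\sum_h y_h2^h$.
The assignments that satisfy a literal over $y_j$ form a sum of $k$ sets: $\{0,2^h\}$ for $h\neq j$, and either $\{2^j\}$ or $\{0\}$.
Those that satisfy a literal over $x_i$ form the sum of its test and $[2^k]$.
Using $\cup$ and $\cap$, we obtain the set $E_k$ of assignments that satisfy $\theta$.

For $j=k-1,\dots,0$, let $E_j$ be the union (if $Q_j=\exists$) or the intersection (if $Q_j=\forall$) of $E_{j+1}+\{2^j\}$ and $E_{j+1}$.
Then, for $z\in[2^j]$,
\[
2^k-2^j+z\in E_j \iff Q_jy_j\cdots Q_{k-1}y_{k-1}\,\theta \text{ holds under the assignment } z .
\]
This follows by downward induction.
The first operand contains $2^k-2^j+z$ if and only if $2^k-2^{j+1}+z\in E_{j+1}$, which is the case $y_j=0$.
The second contains it if and only if $2^k-2^{j+1}+(2^j+z)\in E_{j+1}$, which is the case $y_j=1$.

The output $E_0\cap\{2^k-1\}$ is thus nonempty if and only if $\Psi(x)$ is true.
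Let $B_1,\dots,B_g$ be the values of all gates, with operands first and the output last.
All of them are subsets of $[K]$, where $K=2^{k+1}$.

\medskip
\emph{Step 2: a circuit with $\cup$, $+$ and the operation $A\mapsto A\cap\Nat$.}
For $D\subseteq\Nat$ and positive integers $c,\sigma,s$, define
\[
\Move(D;c,\sigma,s)=\bigl(D+(s-c\sigma)[K]\bigr)\cap\Nat .
\]
Suppose that $c\leq K+1$, that $\sigma\geq Ks$, and that all elements of $D$ below $K^2\sigma$ are multiples of $\sigma$. Then
\begin{equation}\label{eq:move}
\Move(D;c,\sigma,s)\cap[\sigma]=\{zs : z\in[K],\ cz\sigma\in D\}.
\end{equation}
To see this, write an element of the sum as $(d-cz\sigma)+zs$ with $d\in D$ and $z\in[K]$, and note that $0\leq zs<\sigma$.
Since $cz\leq K^2-1$, the number $d-cz\sigma$ is either $0$ or has absolute value at least $\sigma$.
The element lies in $[\sigma]$ exactly in the first case.

Let $s_i=K^{4(g-i)}$.
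For $i=1,\dots,g$, we build a gate with value $A_i\subseteq\Nat$ such that
\begin{equation}\label{eq:store}
A_i\cap[K^2s_i]=s_iB_i .
\end{equation}
For a leaf $\{b\}$ take $\{s_ib\}$, and for a test take the same test.
Otherwise, let $h,h'<i$ be the operands of gate $i$.
For $1\leq s\leq K^3s_i$, put $A_h^{(s)}=\Move(A_h;1,s_h,s)$.
By~\eqref{eq:move} and~\eqref{eq:store}, this set consists of $sB_h$ and possibly of further numbers, all at least $s_h\geq K^4s_i$.
The same holds for $h'$.

If gate $i$ is $\cup$ or $+$, apply that operation to $A_h^{(s_i)}$ and $A_{h'}^{(s_i)}$.
Since all elements are nonnegative and $B_i\subseteq[K]$, this gives~\eqref{eq:store}.

If gate $i$ is $\cap$, put $\sigma=K^2s_i$ and $D=A_h^{(K\sigma)}+A_{h'}^{(\sigma)}$.
The elements of $D$ below $K^2\sigma$ are exactly the numbers $(Kb+b')\sigma$ with $b\in B_h$ and $b'\in B_{h'}$.
By uniqueness of base-$K$ digits, for $z\in[K]$ we have $(K+1)z\sigma\in D$ if and only if $z\in B_h\cap B_{h'}$.
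By~\eqref{eq:move}, the set $A_i=\Move(D;K+1,\sigma,s_i)$ satisfies~\eqref{eq:store}.

The new circuit has polynomial size, including its constants.
Since $s_g=1$, the formula $\Psi(x)$ is true if and only if $A_g$ has an element below $K^2$.

\medskip
\emph{Step 3: a PSL formula.}
Let $w=|v_x|=2q+3$.
The factor $00$ occurs in $\alpha_x$ exactly at the multiples of $w$.
So the expression $L=\lnot p\circ\lnot p\circ\true^{w-2}$ is matched by $\alpha_x[i,j)$ if and only if $w$ divides $i$ and $j=i+w$.

Say that $\rho$ \emph{realizes} $A\subseteq\Nat$ if the prefixes of $\alpha_x$ that match $\rho$ are exactly the words $v_x^a$ with $a\in A$.
Then $L^c$ realizes $\{c\}$, the operator $+$ realizes union, and $\circ$ realizes the sum of sets.
The expression $\true^{2i+1}\circ p\circ\true^{w-2i-2}$ realizes $\{1\}$ if $x_i=1$ and $\emptyset$ otherwise.
With $\lnot p$ in place of $p$, it does the same for $x_i=0$.

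For $t\geq1$, let $D_t=\true^{tw-1}$.
Choose a conjunctive operator in $\mathcal O$ and define two expressions by the corresponding row:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\toprule
\text{operator} & \Long_t(\rho) & \Short_t(\rho)\\
\midrule
\cap & (\rho\cap(D_t\circ\true^\ast))\circ L & (\rho\circ\true^\ast)\cap D_t\\
\& & (\rho\amp D_t)\circ L & (\rho\amp D_t)\circ p\\
\mathsf{within} & (D_t\within\rho)\circ L & (L\circ\rho)\within D_{t+1}\\
\bottomrule
\end{array}
\]
Suppose that $\rho$ realizes $A$.
We claim that $\Long_t(\rho)$ realizes $\{a+1 : a\in A,\ a\geq t\}$, and that some nonempty prefix of $\alpha_x$ matches $\Short_t(\rho)$ if and only if $A$ has an element below $t$.
\begin{itemize}
\item For $\cap$, this holds because $aw>tw-1$ when $a\geq t$, and $aw<tw-1$ when $a<t$.
\item For $\&$, the prefixes that match $\rho\amp D_t$ have the lengths $\max(aw,tw-1)$ with $a\in A$. If $a\geq t$, the prefix can be continued by $L$ but not by $p$. If $a<t$, it stops before the last letter of a copy of $v_x$, so it can be continued by $p$ but not by $L$.
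\item For $\mathsf{within}$, the expression $\Long_t(\rho)$ is equivalent to the one for $\cap$. The infixes that match $L\circ\rho$ are those that start at a multiple of $w$ and have length $(a+1)w$ with $a\in A$. One of them fits into the prefix of length $(t+1)w-1$ if and only if some $a\in A$ is below $t$.
\end{itemize}

We now give each gate of the circuit from Step~2 an expression and an offset $o\geq1$, both independent of $x$.
If the gate has value $A$, its expression realizes $A+\{o\}$.
Below, $(\rho_1,o_1)$ and $(\rho_2,o_2)$ belong to the operands.
\begin{itemize}
\item For a leaf $\{c\}$, take $o=|c|+1$ and $L^{c+o}$. For a test, take $o=1$ and the expression given above.
\item For a sum, take $o=o_1+o_2$ and $\rho_1\circ\rho_2$.
\item For a union, take $o=o_1+o_2$ and $(\rho_1\circ L^{o_2})+(\rho_2\circ L^{o_1})$.
\item For intersection with $\Nat$, take $o=o_1+1$ and $\Long_{o_1}(\rho_1)$.
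\end{itemize}
Each inner gate at most doubles the largest offset, so all offsets have polynomially many bits.
Each gate therefore adds polynomially many nodes to the syntax DAG.
Let $(\rho,o)$ belong to the gate with value $A_g$.
The formula $\varphi=\lnot(\Short_{K^2+o}(\rho)\mapsto\false)$ holds on $\alpha_x$ if and only if $A_g$ has an element below $K^2$, that is, if and only if $\Psi(x)$ is true.
\end{proof}

The last proof uses two published results.

\emph{Trevisan and Vadhan~\cite{TV07}.}
There are a PSPACE-complete function $f\colon\{0,1\}^\ast\to\{0,1\}$ and a constant $\kappa$ with the following properties, where $f_q$ is the restriction of $f$ to $\{0,1\}^q$.
\begin{itemize}
\item[(a)] A polynomial-time algorithm computes $f_q$ with oracle access to $f$ on shorter inputs.
\item[(b)] A randomized polynomial-time algorithm, with oracle access to any function that differs from $f_q$ on at most a $q^{-\kappa}$ fraction of $\{0,1\}^q$, computes $f_q(x)$ with probability at least $2/3$ for every $x$.
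\end{itemize}

\emph{Boosting~\cite{Sch90}.}
Suppose that a polynomial-time algorithm, given labeled examples from an arbitrary distribution on $\{0,1\}^q$, finds with high probability a hypothesis whose error is at most $1/2-1/\mathrm{poly}(q)$.
Then error $\epsilon$ can be reached with probability $1-\eta$ in time polynomial in $q$, $1/\epsilon$ and $1/\eta$.
The construction only runs the weak learner and evaluates its hypotheses, so both may use an oracle.

\begin{proof}[Proof of Theorem~\ref{thm:conj}, part 2]
Since $f$ is in PSPACE, $f_q$ is defined by a prenex quantified Boolean formula of polynomial size with $q$ free variables~\cite{SM73}.
By Lemma~\ref{lem:qbf}, there is a polynomial $s=s(q)$ such that some formula of size at most $s$ holds on $\alpha_x$ exactly when $f_q(x)=1$.
Let $w=2q+3$ and $\tau=\lceil s^c(mw)^{1-\delta}\rceil$.
Over one proposition there are at most $14$ labels, and hence at most $(14\tau^2)^\tau$ formulas of size at most $\tau$.
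As $\delta>0$, we can fix a polynomial $m=m(q)$ for which this number is at most $2^{m-1}$.

\medskip
\emph{A test.}
Given pairs $(x^1,b_1),\dots,(x^m,b_m)$ in $\{0,1\}^q\times\{0,1\}$, the test rejects if some string occurs with both labels.
Otherwise it forms the sample $\smp$ with $P=\{\alpha_{x^i} : b_i=1\}$ and $N=\{\alpha_{x^i} : b_i=0\}$, and it accepts if and only if $\est(\smp)\leq\tau$.

If $b_i=f_q(x^i)$ for all $i$, then $\opt(\smp)\leq s$ and the test accepts.
If the labels are independent random bits, then any fixed formula agrees with all of them with probability $2^{-m}$.
Acceptance implies $\opt(\smp)\leq\tau$, so in this case the test accepts with probability at most $1/2$.

\medskip
\emph{A weak learner.}
We turn the test into a predictor by a hybrid argument, as in~\cite{Yao82,Vad17}.
Draw $x^1,\dots,x^m$ independently from an arbitrary distribution $\mathcal D$.
Let $\mu_j$ be the probability of acceptance when the first $j$ labels are correct and the others are random.
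Then $\mu_m-\mu_0\geq1/2$.

Choose $j\in\{1,\dots,m\}$ uniformly, and draw such a list with its first $j-1$ labels correct and the others random.
These data define a hypothesis.
On input $x$, it replaces $x^j$ by $x$ and runs the test.
It outputs $b_j$ if the test accepts and $1-b_j$ otherwise.
This hypothesis is a circuit of polynomial size with oracle gates for $\est$.

Fix $j$ and let $x$ be drawn from $\mathcal D$.
The test accepts with probability $\mu_j$ given that $b_j=f_q(x)$, and hence with probability $2\mu_{j-1}-\mu_j$ given that $b_j\neq f_q(x)$.
So the output is correct with probability
\[
\tfrac12\mu_j+\tfrac12(1-2\mu_{j-1}+\mu_j)=\tfrac12+\mu_j-\mu_{j-1}.
\]
Averaging over $j$, the expected accuracy is at least $\frac12+\frac1{2m}$.
The accuracy is therefore at least $\frac12+\frac1{4m}$ with probability at least $\frac1{4m}$.
We draw polynomially many hypotheses and compare them on polynomially many fresh examples.
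By Hoeffding's inequality, the best one has accuracy at least $\frac12+\frac1{8m}$ with high probability.

This works for every $\mathcal D$.
By boosting, a polynomial-time algorithm with oracle $\est$ learns, from uniformly random labeled examples, an oracle circuit that differs from $f_q$ on at most a $q^{-\kappa}$ fraction of the inputs.

\medskip
\emph{Computing $f$.}
We finish by the induction on input lengths used in~\cite{IW01,TV07,FK09}.
To evaluate $f$ on an input of length $q_0$, we build oracle circuits $C_q$ for $f_q$, for $q=0,\dots,q_0$.
The circuits $C_0$ and $C_1$ are hard-wired.
For $q\geq2$, property~(a) and the earlier circuits let us label random examples of length $q$.
From these we learn a circuit with error at most $q^{-\kappa}$.
We apply the algorithm of~(b) to this circuit, take the majority of polynomially many independent runs, and fix the random bits of these runs at random.
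By a union bound over the $2^q$ inputs, the resulting circuit $C_q$ computes $f_q$ exactly with high probability.

With polynomial overhead, each stage fails with probability at most $1/(3q_0)$, provided that the earlier stages succeeded.
The earlier circuits serve only to produce labels and are not part of $C_q$.
So the sizes of all the $C_q$ are bounded by one polynomial in $q_0$, and the whole procedure takes polynomial time.
Hence $f\in\mathrm{BPP}^{\est}$, and $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\est}$.

For the last statement of the theorem, take $\est=\opt$, which is computable by binary search from the decision version.
Membership in PSPACE follows from part~1.
\end{proof}

\end{document}
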